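# Should Zero Be a Quantization Point? Global Optima of Unbiased Quantization under Double-Weibull Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Activations and gradients of deep networks can be compressed by unbiased rounding onto a grid fitted to a double-Weibull prior. Fu et al. (2020) showed that the variance has a unique stationary point once zero is fixed as a quantization point and each sign receives half of the $n$ intervals. For shape $k<1$ the prior is not log-concave, and the known uniqueness theory does not cover the problem without these restrictions.

We study the unrestricted problem on $[-M,M]$, for unit scale and any shape $0<k<1$. If $n$ is even and $n\ge 2Mk^{1/k}$, the symmetric grid is the unique minimizer among all grids. A threshold of $O_k(1)+2\log_2\log_2(M+2)$ also suffices. For fixed $k,M$ and large odd $n$, there are exactly two minimizers, and neither contains zero. For large $n$ of either parity, the number of strict local minimizers grows at least linearly in $n$. The proofs start from a change of variables that makes the half-line problem strictly convex.

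## 1. Introduction

Stochastic quantization sends a value to one of its two neighboring grid points, with probabilities that preserve its mean. The grid determines the variance of this operation. TINYSCRIPT (Fu et al., 2020) chooses the grid by minimizing the expected variance under a double-Weibull prior.

Its guarantee, Theorem 1 of that paper, concerns a simplified problem. Zero is fixed as a grid point, the positive half is optimized, and the result is reflected. This simplification needs justification, because the full objective is not convex and its minimizers need not be symmetric. We therefore ask: *is the reflected grid optimal when every interior point is free to move?*

Our contributions are as follows.

* We strengthen the half-line theorem from uniqueness of the stationary point to **strict convexity** in explicit coordinates.
* We **remove the symmetry restriction** for all $0<k<1$ and all even $n\ge2Mk^{1/k}$. For the range $M=3\sigma$ used in the TINYSCRIPT tables, this covers every even $n\ge8$.
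* We show where uniqueness fails. For fixed $k<1$ and $M$, and large $n$, there are **linearly many local minimizers**. If $n$ is also odd, there are **exactly two global minimizers**.

## 2. Related Works

**Uniqueness of Optimal Quantizers** Unbiased rounding is the scalar case of dual quantization (Pagès & Wilbertz, 2012). The closest general result is due to Jourdain & Pagès (2021), who prove uniqueness of the stationary grid for log-concave densities on a compact interval. This settles $k=1$ for every $n$, and parallels the theorem of Trushkin (1982) for nearest-point rounding. For related spline problems, Barrow et al. (1978) obtain uniqueness under log-concavity, or for many knots when the second derivative is smooth and positive. Our density is unbounded at an interior point, so it satisfies neither kind of hypothesis.

**Symmetric Sources** For nearest-point rounding, Kabal (1984) found asymmetric optimal quantizers of the two-sided gamma density. Rhee & Na (2015) study optimal quantizers of generalized gamma sources within the symmetric class. We know of no earlier theorem identifying the unrestricted optimum of unbiased rounding for double-Weibull sources with $k<1$.

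**Adaptive Quantization** Dynamic programming finds optimal grids for finite data (Zhang et al., 2017; Ben Basat et al., 2024), and Faghri et al. (2020) adapt grids by local updates. The exchange argument in Lemma 1 is a standard device from the theory of minimal configurations (Aubry & Le Daeron, 1983). The inequality behind it also underlies the algorithm of Ben Basat et al. Our new ingredients are the convexifying coordinate and Lemma 2.

## 3. Methodology

### 3.1. Overview and Problem Formulation

We take unit scale and write $m=1/k$. Let $p(u)=k|u|^{k-1}e^{-|u|^k}$, which is twice the double-Weibull density. The cost of an interval and the full objective are

$$E(x,y)=\int_x^y(u-x)(y-u)p(u)\,du,\qquad V_n(\boldsymbol s)=\sum_{i=1}^nE(s_{i-1},s_i),$$

where $-M=s_0<\dots<s_n=M$ and $n\ge2$.

Inserting a new point strictly lowers the cost. A minimizer over weakly ordered grids, which exists by compactness, therefore has distinct points. It satisfies the stationarity equations

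$$\int_{s_{i-1}}^{s_i}(u-s_{i-1})p(u)\,du=\int_{s_i}^{s_{i+1}}(s_{i+1}-u)p(u)\,du.\tag{1}$$

The right side is strictly increasing in $s_{i+1}$, so two consecutive points determine all later ones. The same facts hold on any subinterval.

### 3.2. Convexity on the Half-line

For $u\ge0$, define

$$S(u)=\int_u^\infty p=e^{-u^k},\qquad \phi(u)=\int_0^u\sqrt{S}.$$

**Theorem 1.** *Let $0<k\le1$. For $0\le x\le y$, the cost $E(x,y)$ is jointly convex in $(\phi(x),\phi(y))$. The total cost of a grid with fixed endpoints in $[0,\infty)$ is strictly convex in the $\phi$-values of its interior points. The same holds for every positive $C^1$ density on $(0,\infty)$ whose Mills ratio $v=S/p$ is concave.*

In particular, the half-line objective has a single stationary point, which is its minimizer. This recovers Theorem 1 of Fu et al. (2020).

*Proof.* For the Weibull density, $v(u)=u^{1-k}/k$ is concave. Let $0<x<y$ and $I=\int_x^yS$. Then

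$$E_x=I-(y-x)S(x),\qquad E_y=I-(y-x)S(y),$$
$$E_{xx}=(y-x)p(x),\qquad E_{yy}=(y-x)p(y),\qquad E_{xy}=S(y)-S(x).$$

We have $d^2u/d\phi^2=(du/d\phi)^2/(2v)$. Up to congruence by a positive diagonal matrix, the Hessian in $\phi$-coordinates thus has off-diagonal entry $S(y)-S(x)$ and diagonal entries

$$P=\frac{(y-x)S(x)+I}{2v(x)},\qquad Q=\frac{(y-x)S(y)+I}{2v(y)}.$$

Substitute $\tau=\log(S(x)/S(u))\in[0,\Delta]$ and write $\tilde v(\tau)=v(u)$. Then $du=\tilde v\,d\tau$. Moreover $\log\tilde v$ is concave, because its derivative is $v'(u)$. Hence $\tilde v(\tau)\tilde v(\Delta-\tau)\ge v(x)v(y)$. By Cauchy–Schwarz,

$$\begin{aligned}PQ&=\frac{S(x)S(y)}{4v(x)v(y)}\int_0^\Delta\tilde v(\tau)(1+e^{-\tau})\,d\tau\int_0^\Delta\tilde v(\Delta-\tau)(1+e^{\tau})\,d\tau\\&\ge S(x)S(y)\Big(\int_0^\Delta\cosh\frac\tau2\,d\tau\Big)^2=(S(x)-S(y))^2.\end{aligned}$$

This proves convexity, which extends to the boundary by continuity. Suppose the Hessian form of a grid vanishes on a perturbation that fixes the endpoints. Since $Q>0$ on every interval, the perturbation vanishes at the first interior point, then at the second, and so on. ∎

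### 3.3. Optimal Quantization on the Full Range

For even $n$, let $\boldsymbol s^{\rm sym}$ be the optimal grid with $n/2$ intervals on $[0,M]$, together with its reflection. Our main result compares it with every other grid.

**Theorem 2.** *For each $0<k<1$ there is a constant $n_k$ with the following property. If $M>0$, $n$ is even, and*

$$n\ge\min\big\{2Mk^{1/k},\ n_k+2\log_2\log_2(M+2)\big\},$$

*then $\boldsymbol s^{\rm sym}$ is the unique global minimizer of $V_n$.*

**Remark 1.** *The TINYSCRIPT tables use $M=3\sigma$, where $\sigma^2=\Gamma(1+2m)-\Gamma(1+m)^2$. Since $\sigma\le\frac43m^m$, Theorem 2 covers every even $n\ge8$.*

To check this bound, put $f(m)=\Gamma(1+2m)m^{-2m}$. The digamma estimate $\psi(1+x)\le\log x+1/(2x)$ shows that $f$ decreases on $[1,\infty)$. For $m\ge3/2$, use $f(3/2)=16/9$. For $1\le m\le3/2$, use $\sigma^2m^{-2m}\le f(1)-8/27<16/9$.

The next two theorems show that parity matters, and that Theorem 2 has no analogue for stationary points.

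**Theorem 3.** *Fix $0<k<1$ and $M>0$. For all sufficiently large odd $n$, $V_n$ has exactly two global minimizers. They are reflections of each other, and neither contains zero.*

**Theorem 4.** *Fix $0<k<1$ and $M>0$. There is $\kappa>0$ such that $V_n$ has at least $\kappa n$ strict local minimizers for all sufficiently large $n$.*

## 4. Analysis

Throughout this section $0<k<1$. We first reduce the problem to two variables, then prove the central inequality, and finally deduce the three theorems.

### 4.1. Reduction to Two Variables

Define

$$F(u)=\int_0^up,\qquad B(u)=\int_0^uF,\qquad K(u)=uF(u)-B(u).$$

The function $F$ is odd, while $B$ and $K$ are even. For $u\ge0$ put $E_0(u)=E(0,u)$, so that $E_0'=K$ and $K'=up$. Let

$$H(\tau)=(m+1)\int_0^1(1-\xi)^me^{\tau\xi}\,d\xi=\sum_{i\ge0}\frac{\tau^i}{(m+2)\cdots(m+1+i)}.$$

These two representations give, for $\tau\ge0$,

$$H(\tau)\ge1+\frac{\tau}{m+2},\quad H(\tau)\Big(1-\frac\tau{m+2}\Big)\le1,\quad H(2\tau)\ge H(\tau)^2,\quad H'\le H.\tag{2}$$

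Substitution and differentiation give, for $u>0$,

$$K(u)=\frac{u^2p(u)H(u^k)}{1+k},\qquad J(u):=\frac{d^2E_0}{d\phi^2}=ku^k\Big(1+\frac{ku^kH(u^k)}{2(1+k)}\Big).\tag{3}$$

In particular, $J$ is positive and increasing.

For $j\ge2$, let $U_j(u)$ be the least cost of $j$ intervals on $[0,M]$ whose first positive point is $u$. Partial minimization preserves convexity, so Theorem 1 shows that

$$U_j-E_0\ \text{ is convex in }\phi.\tag{4}$$

Let $\rho_j$ be the unique minimizer of $U_j$.

Next consider consecutive points $-x<y<z$ with $x,z>0$. Differentiating in $y$ verifies the identity

$$E(-x,y)+E(y,z)=E_0(x)+E_0(z)+(x+z)B(y)-y\big(B(z)-B(x)\big).$$

This expression is strictly convex in $y$. Its minimizer $y=y(x,z)\in(-x,z)$ solves

$$(x+z)F(y)=B(z)-B(x).\tag{5}$$

Put $R(x,z)=(x+z)K(y(x,z))$. For $a+b=n$ with $a,b\ge2$, the least cost of a grid with $s_{a-1}=-x$ and $s_{a+1}=z$ is

$$\Psi_{a,b}(x,z)=U_a(x)+U_b(z)-R(x,z).\tag{6}$$

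By Theorem 1, exactly one grid attains it. The term $R$ is the saving obtained by letting the central point leave zero.

**Lemma 1.** *In a global minimizer of $V_n$, let $y=s_a$ be a point nearest to zero. Put $b=n-a$, $x=-s_{a-1}$ and $z=s_{a+1}$. Then*

$$|y|\le\min(x,z),\qquad |a-b|\le1,\qquad x+z\le\frac{2M}{\min(a,b)}.$$

*Proof.* The first claim follows from the choice of $y$. Write $x_i=-s_{a-i}$ and $z_i=s_{a+i}$. Since $p$ is even, $V_n$ is the sum of the costs of these two increasing sequences.

Suppose $a\ge b+2$. Then $x_1\ge z_0$ and $x_{b+1}<z_b$. The least $i\ge0$ with $x_{i+2}<z_{i+1}$ therefore satisfies $z_i\le x_{i+1}<x_{i+2}<z_{i+1}$. Replace the two sequences by

$$x_0,\dots,x_{i+1},z_{i+1},\dots,z_b\qquad\text{and}\qquad z_0,\dots,z_i,x_{i+2},\dots,x_a.$$

The number of intervals is unchanged. The cost changes by the integral of the mixed derivative of $E$ over $[z_i,x_{i+1}]\times[x_{i+2},z_{i+1}]$, which is nonpositive. So the new grid is also a minimizer. It retains the consecutive points $-x,y$ but differs to their right, contradicting (1). The case $b\ge a+2$ is symmetric.

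For $1\le i<b$, we have $p\ge p(z_i)$ on $[z_{i-1},z_i]$ and $p\le p(z_i)$ on $[z_i,z_{i+1}]$. By (1), interval lengths do not decrease outward. Thus $z-y\le(M-y)/b$, and likewise $x+y\le(M+y)/a$. Adding these gives the last claim. ∎

The last argument also shows that $\rho_j\le M/j$.

### 4.2. The Saving from Asymmetry versus Its Cost

For $x,z>0$, define $r$ and the convexity gap $G$ by

$$2\phi(r)=\phi(x)+\phi(z),\qquad G(x,z)=E_0(x)+E_0(z)-2E_0(r).$$

By (3), $G>0$ whenever $x\ne z$.

**Lemma 2.** *There is $\gamma_k<1$ such that $R(x,z)\le\gamma_kG(x,z)$ whenever $(x+z)/2\le k^{-1/k}$ and $|y(x,z)|\le\min(x,z)$.*

*Proof.* By symmetry we may assume $x<z$, so $0<y\le x$. Set

$$c=\frac{x+z}2,\quad d=\frac{z-x}2,\quad\delta=\frac dc,\quad t=c^k,\quad T=kt\le1,$$
$$g=cp(c),\qquad\alpha=-\frac{cp'(c)}{p(c)}=1-k+T,\qquad h=H(t/2).$$

Let $\bar F$ be the mean of $F$ on $[x,z]$. Equation (5) reads $F(y)=\delta\bar F$.

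Let $w=1+\delta\xi$, where $\xi$ has density $1-|\xi|$ on $[-1,1]$. For any $C^2$ function $f$,

$$f(x)+f(z)-2f(c)=d^2\,\mathbb E f''(cw).\tag{7}$$

The functions $p$, $-p'$ and $-\phi''$ are convex on $(0,\infty)$, since each is a sum of log-convex functions.

**Step 1: a lower bound on $G$.** We bound $E_0''(cw)/g=w\,p(cw)/p(c)=w^ke^{t(1-w^k)}$ in two ways.

* Convexity of $p$ gives the lower bound $w(1-\alpha(w-1))$, whose mean is $1-\alpha\delta^2/6$.
* The inequality $e^\tau\ge1+\tau$ gives the lower bound $1+k\log w+t(1-w^k)$. Here $\mathbb Ew^k\le1$. Expanding the logarithm gives $-\mathbb E\log w\le-\delta^2\mathbb E\log(1+\xi)=(\frac32-2\log2)\delta^2\le\delta^2/8$.

With $\ell=\min(\alpha/6,k/8)$, it follows that

$$E_0(x)+E_0(z)-2E_0(c)\ge d^2g(1-\ell\delta^2).\tag{8}$$

By (7) and Jensen's inequality,

$$\phi(c)-\phi(r)\ge\Delta_0:=\tfrac14cT\delta^2\sqrt{S(c)}.$$

Since $E_0$ and $J$ are increasing, Taylor's formula in $\phi$ gives

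$$E_0(c)-E_0(r)\ge\frac{K(c)}{\sqrt{S(c)}}\Delta_0-\frac12J(c)\Delta_0^2.$$

From (2), (3) and $T\le1$, we have

$$\frac{cJ(c)S(c)}{K(c)}=\frac{1+k}{H(t)}+\frac T2\le1+k.$$

Combining the last two bounds with (8) yields

$$\frac{G}{d^2g}\ge1-\ell\delta^2+\frac{TH(t)}{2(1+k)}\Big(1-\frac{(1+k)T\delta^2}8\Big).\tag{9}$$

**Step 2: removing the dependence on $\delta$.** Define $N=GF(c)^2/(d^2g\bar F^2)$. We claim that

$$N\ge\begin{cases}h(1-k/8),&k<1/2,\\ h(1+T/12),&k\ge1/2.\end{cases}\tag{10}$$

From (2) we have $H(t)\ge h^2$, $h\ge1+\frac{T}{2(1+2k)}$, and

$$1+\frac{Th}{2(1+k)}\ge h\Big(1+\frac{kT}{2(1+k)(1+2k)}\Big).\tag{11}$$

Suppose $k<1/2$. Concavity gives $\bar F\le F(c)$. Also $h(1-3T/16)\ge(1+T/4)(1-3T/16)\ge1$. Hence (9) and (11) give $N\ge h-k/8\ge h(1-k/8)$.

Now suppose $k\ge1/2$, so $t\le2$. Put $\beta=t/(e^t-1)$. Apply (7) to $F$ on the intervals centered at $c$ and average. Concavity of $p'$ gives $\bar F\le F(c)+d^2p'(c)/6$, that is,

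$$\bar F/F(c)\le1-k\beta\alpha\delta^2/6.$$

Since $\alpha\le\max(1,t)$, we have $k\beta\alpha\le1$. Therefore

$$\big(\bar F/F(c)\big)^2\le1-\tfrac{11}{36}k\beta\alpha\delta^2\le1-\ell\delta^2.$$

The last inequality needs either $k\beta\ge6/11$ or $\beta\alpha\ge9/22$, which we now check.

* If $t\le1$ and $k\beta<6/11$, then $\beta\alpha=\beta-k\beta(1-t)\ge1-\frac t2-\frac6{11}(1-t)\ge\frac5{11}$.
* If $1\le t\le2$, then $\alpha\ge(1+t)/2$. Also $1/\beta\le\frac{11}9(1+t)$, by convexity of $1/\beta$ and a check at $t=0$ and $t=2$.

As $\ell\ge kT/8$, we have

$$\frac{1-(1+k)T\delta^2/8}{1-\ell\delta^2}\ge1-\frac T7,\qquad h\Big(1-\frac T7\Big)\ge\Big(1+\frac T6\Big)\Big(1-\frac T7\Big)\ge1.$$

Thus (9) gives $N\ge1+Th/(2(1+k))$. Now (11) proves (10), because $(1+k)(1+2k)\le6k$ on $[1/2,1]$.

**Step 3: using $y\le x$.** Let $\theta=(y/c)^k$. From (3) and $d\bar F=cF(y)$,

$$\frac GR=NZ(\theta),\qquad Z(\theta)=\frac{1+k}2\cdot\frac{e^{-(1-\theta)t}}{\theta^{m+1}H(\theta t)}\Big(\frac{1-e^{-\theta t}}{1-e^{-t}}\Big)^2.$$

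For fixed $c$, $Z$ is proportional to $F(y)^2/K(y)$. It is nonincreasing, because $K(y)=\int_0^{F(y)}F^{-1}$ and $F^{-1}$ is convex on $[0,1)$ with $F^{-1}(0)=0$.

The hypothesis gives $y/c\le1-\delta$, while $F(y)/F(c)\le\delta$. Hence $\theta\le\theta_*$, where $\theta_*\in(0,1)$ is the unique solution of

$$\theta_*^m+\frac{1-e^{-\theta_*t}}{1-e^{-t}}=1.\tag{12}$$

Put $C_1=(1+k)(1-2^{-m})$ and $C_2=(1+k)2^{m-2}$. If $\theta_*\le1/2$, then

$$Z(\theta)\ge Z(1/2)=\frac{C_2}{h\cosh^2(t/4)}.$$

If $\theta_*\ge1/2$, equation (12) turns $Z(\theta_*)$ into

$$Z(\theta_*)=\frac{1+k}2\cdot\frac{1-\theta_*^m}{\theta_*H(\theta_*t)}\cdot\frac{e^{\theta_*t}-1}{e^{(1-\theta_*)t}-1}.$$

Since $\sinh(\tau)/\tau$ increases, the last fraction is at least $e^{(\theta_*-1/2)t}\theta_*/(1-\theta_*)$. By (2), $H(\theta_*t)\le e^{(\theta_*-1/2)t}h$. Convexity of $\theta\mapsto\theta^m$ then gives

$$Z(\theta)\ge\frac{1+k}{2h}\cdot\frac{1-\theta_*^m}{1-\theta_*}\ge\frac{C_1}h.$$

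In both cases,

$$\frac GR\ge\frac Nh\min\Big\{C_1,\frac{C_2}{\cosh^2(mT/4)}\Big\}.\tag{13}$$

**Step 4: the constants.** We have

$$C_2\ge C_1=1+k\big(1-(m+1)2^{-m}\big)>1,$$

and $C_1\ge1+k/4$ when $m\ge2$. Let $C_3(m)=C_2/\cosh^2(m/4)$. Then

$$(\log C_3)'=\log2-\frac1{m(m+1)}-\frac12\tanh\frac m4>0.$$

Indeed, on $[1,2]$ the subtracted terms total at most $\frac1{m(m+1)}+\frac m8\le\frac58$, by convexity. On $[2,\infty)$ they total at most $\frac23$. Also

$$C_3(1)=\cosh^{-2}(1/4)>\tfrac{12}{13},\qquad C_3(2)=\tfrac32\cosh^{-2}(1/2)>\tfrac{16}{15}.$$

For $k<1/2$, (10) and (13) give $G/R\ge(1-k/8)\min(C_1,C_3)>1$.

For $k\ge1/2$, the function $(1+T/12)/\cosh^2(mT/4)$ is log-concave, so its minimum on $[0,1]$ is at an endpoint. Thus $G/R\ge\min(C_1,C_2,\frac{13}{12}C_3)>1$.

Both bounds depend only on $k$. ∎

### 4.3. An Even Number of Intervals

*Proof of Theorem 2.* For $n=2$, equation (5) forces the interior point to be zero. Let $n=2j\ge4$ and take any global minimizer. In Lemma 1 we then have $a=b=j$.

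We first show that $(x+z)/2\le u_0:=k^{-1/k}$. If $n\ge2Mk^{1/k}$, this follows from Lemma 1.

For the second threshold, suppose $\max(x,z)>u_0$. After a reflection, $(0,u_0)$ contains at most one grid point. The cost is then at least

$$\varepsilon=\min\{E(0,u_0/2),\,E(u_0/2,u_0)\}>0.$$

We construct a cheaper grid. Since $E(u,u^2)\le u^4e^{-u^k}$ for $u\ge1$, there is $A\ge2$ with $\sum_{i\ge0}E(A^{2^i},A^{2^{i+1}})<\varepsilon/4$. Divide $[0,A]$ into $j_0$ equal intervals, where $(A/j_0)^2<\varepsilon/4$. Append the points $A^2,A^4,\dots$, truncate at $M$, and reflect. This grid costs less than $\varepsilon$ and has at most $2j_0+2+2\log_2\log_2(M+2)$ intervals. Taking $n_k=2j_0+2$ gives a contradiction.

Lemma 2 therefore applies under either threshold. By (4) and (6), the minimizer has cost

$$\Psi_{j,j}(x,z)\ge2U_j(r)+G-R\ge V_n(\boldsymbol s^{\rm sym})+(1-\gamma_k)G.$$

Hence $G=0$, so $x=z$, and (5) gives $y=0$. By Theorem 1, both halves equal the optimal half-line grid. ∎

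### 4.4. Symmetry Breaking and Local Minimizers

In this subsection, all constants may depend on $k$ and $M$.

**Lemma 3.** *There is $C$ such that $1-C(b-a)/b\le\rho_b/\rho_a\le1$ whenever $2\le a\le b$.*

*Proof.* For a stationary half-line grid, put $q_i=s_i/s_{i+1}$, so $q_0=0$. With $\pi_i(w)=w^{k-1}\exp(s_i^k(1-w^k))$, equation (1) becomes

$$\int_{q_{i-1}}^1(w-q_{i-1})\pi_i(w)\,dw=\int_1^{1/q_i}(1/q_i-w)\pi_i(w)\,dw.$$

Increasing $s_i$ or decreasing $q_{i-1}$ decreases $q_i$. By induction, increasing $s_1$ cannot decrease any ratio $s_i/s_1$.

Apply this to the optimal grids with $a<b$ intervals, and let $\boldsymbol s$ be the latter. Since $s_a<M$, we get $\rho_b<\rho_a$, and then $s_a/\rho_b\le M/\rho_a$. If $L$ is the longest interval length in $\boldsymbol s$, it follows that

$$\rho_b/\rho_a\ge s_a/M\ge1-(b-a)L/M.$$

It remains to show $L=O(1/b)$. Among $\lfloor b/2\rfloor$ disjoint pairs of adjacent intervals, some pair has both length and mass $O(1/b)$. Deleting its middle point costs $O(b^{-3})$. Bisecting the longest resulting interval saves at least $p(M)L^3/8$. Optimality gives the bound. ∎

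Let

$$D(u,w)=\int_w^u\big(\phi(u)-\phi(\tau)\big)J(\tau)\,d\phi(\tau)$$

be the first-order Taylor remainder of $E_0$ in the coordinate $\phi$. On $(0,M]$ we have $\phi'\asymp1$ and $J(u)\asymp u^k$. Together with (4), this gives

$$U_j(u)\ge U_j(\rho_j)+D(u,\rho_j),\qquad D(u,w)\asymp(u-w)^2(u+w)^k.\tag{14}$$

Write $c=(x+z)/2$ and $\delta=|z-x|/(x+z)$. Since $F(u)\asymp u^k$ and $K(u)\asymp u^{1+k}$ on $(0,M]$, equation (5) gives

$$|y|=O(c\delta^m),\qquad R=O(c^{2+k}\delta^{1+m}).\tag{15}$$

**Lemma 4.** *There is $\eta_0\in(0,1/2]$ such that, for all $a,b\ge2$ and $0<\rho\le M/2$, $\Psi_{a,b}$ is strictly convex in $(\phi(x),\phi(z))$ on $[(1-\eta_0)\rho,(1+\eta_0)\rho]^2$. On this square, $|y(x,z)|<\min(x,z)$.*

*Proof.* On the square, $\delta\le\eta_0$, so (15) gives the second claim for small $\eta_0$.

Because $k<1$, the function $F^{-1}$ is $C^1$, with derivative zero at the origin. Differentiating (5) and $R$ gives

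$$|\nabla y|=O\big((|y|/c)^{1-k}\big)=O(\delta^{m-1}),\qquad\nabla R=\big(-yF(x)-B(y),\ yF(z)-B(y)\big).$$

Hence $R$ is $C^2$ with Hessian $O(c^k\delta^{m-1})$. Passing to $\phi$-coordinates multiplies the entries by bounded factors and adds terms of size $O(c^{k-1}|\nabla R|)=O(c^{2k}\delta^m)$. For small $\eta_0$, this Hessian is dominated by $\mathrm{diag}(J(x),J(z))$, whose diagonal entries have order $c^k$. Now use (4). ∎

*Proof of Theorem 3.* Let $n=2j+1$. By Lemma 1, every minimizer has $(a,b)=(j,j+1)$ after a possible reflection, and Lemma 2 applies when $j$ is large. Write $\rho=\rho_j$. Lemma 3 gives $\rho_{j+1}/\rho\to1$.

The minimum is at most $U_j(\rho_j)+U_{j+1}(\rho_{j+1})$. So (14) and Lemma 2 give

$$D(x,\rho)+D(z,\rho_{j+1})\le R\le\gamma_kG\le\gamma_k\big(D(x,\rho)+D(z,\rho)\big).$$

The last step uses the identity $D(x,\rho)+D(z,\rho)=G+2D(r,\rho)$. From the definition of $D$,

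$$|D(z,\rho)-D(z,\rho_{j+1})|=o(1)\,\rho^{1+k}(z+\rho).$$

Combining these bounds with (14) yields

$$(x/\rho-1)^2+(z/\rho-1)^2\le o(1)(1+z/\rho).$$

Thus $x/\rho$ and $z/\rho$ tend to $1$, uniformly over such minimizers.

For large $j$, Lemma 4 now shows that there is only one such minimizer, and that $s_j$ is its only point nearest to zero. In its reflection the nearest point has index $j+1$, so the two grids are distinct.

Finally, $y=0$ would imply $x=z$ by (5). The two halves would then coincide by (1), which is impossible for odd $n$. ∎

*Proof of Theorem 4.* Let $a+b=n$ with $2\le a\le b$, and let $\eta\le\eta_0$. Suppose $|\rho_b/\rho_a-1|\le\eta/2$. On the boundary of $[(1-\eta)\rho_a,(1+\eta)\rho_a]^2$, (14) and (15) give

$$\Psi_{a,b}-U_a(\rho_a)-U_b(\rho_b)\ge\rho_a^{2+k}\big(c_1\eta^2-c_2\eta^{1+m}\big)$$

for constants $c_1,c_2>0$. Since $m>1$, we can fix $\eta$ so that the right side is positive. At $(\rho_a,\rho_b)$ the left side equals $-R\le0$.

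The minimum over the square is therefore interior, and it is unique by Lemma 4. The grid attaining (6) at this point is a strict local minimizer of $V_n$. Its only point nearest to zero is $s_a$, so different values of $a$ give different grids.

By Lemma 3, there is a constant $c_3>0$ such that our assumption on $\rho_b/\rho_a$ holds whenever $0\le b-a\le c_3n$. This leaves linearly many values of $a$. ∎

**Remark 2.** *For large $n$, at most two of these local minimizers are global, so local optimality on the full range does not certify a grid. Under the hypotheses of Theorem 2, the global optimum is nevertheless obtained from one strictly convex problem on the half-line.*

## 5. Conclusion and Possible Future Works

For every double-Weibull shape $k<1$ and every even $n$ meeting the threshold of Theorem 2, fixing zero and reflecting gives the unique optimal grid. For large odd $n$, the optimum breaks the symmetry and omits zero.

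Three questions remain open. We have not treated even $n\ge4$ below both thresholds, where the central intervals may leave the range of Lemma 2. The thresholds in Theorems 3 and 4 are not explicit. Finally, our analysis assumes the same prior and range on both sides of zero, and separately fitted sides need a different comparison.
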